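# On the Gap Between Gaussian and Deterministic Cyclically Symmetric Interference Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bandemer, Vazquez-Vilar, and El Gamal found the sum capacity of a deterministic Wyner-type interference channel over a large region of the interference exponents $\alpha\in[1,2]$ and $\beta\in[0,1]$. We ask how far such a result carries over to the real Gaussian channel that it models, for any number $K\ge3$ of user pairs. In their region, their formula gives the Gaussian capacity per user to within an absolute constant, with no exceptional gains. This cannot be extended to all exponents. On an explicit set with interior points arbitrarily close to $(1,1)$, we determine the deterministic capacity and show that at high SNR the Gaussian capacity is smaller by $1/(2(\alpha-\beta))+O(1)$ bits per user. For all $\alpha>\beta$, the shortfall is at most $O(1/(\alpha-\beta))$. For even $K$, its largest value at a given SNR is $\Theta(\sqrt{\log \mathrm{SNR}})$.**

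## I. Introduction

A linear deterministic model predicts the capacity of the two-pair Gaussian interference channel to within a constant number of bits [2], [3]. Constant-gap results are also known for the many-to-one channel [4] and, under weak interference, for the cyclic channel with one interferer per receiver [5]. Less is known when interference must be aligned at every receiver. For the fully symmetric channel, the approximation in [6] excludes an outage set of gains. For the cyclic channel with one strong and one weak interferer per receiver, Bandemer, Vazquez-Vilar, and El Gamal [1] solved the deterministic model outside a region "X" of exponents. Their motivation was the Gaussian channel, which they did not analyze.

We show that their theorem holds for the Gaussian channel up to a constant gap, and that no solution of the deterministic model in region "X" can have this property. Two aligned Gaussian interferers have twice the power of one, so their sum is half a bit taller. In part of region "X", every good code must split its signal into many layers. It then loses a quarter bit per layer, and we prove a converse and a coding theorem that agree on this coefficient.

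Other failures of the deterministic model are known. Anand and Kumar [7] give relay networks whose capacity it underestimates. Closest to our work, Etkin and Ordentlich [8] prove that a fully connected channel with rational gains has fewer than $K/2$ degrees of freedom. For $K=3$ and cross gains $2$ and $1/2$, this already gives an unbounded gap. Their argument needs rational gains, and it does not apply to a cycle of even length, where alternating between odd and even users attains $K/2$ degrees of freedom. The loss found here does not depend on the arithmetic of the gains, occurs for every $K\ge3$, and is determined to within an additive constant.

Our converse uses a genie signal as in [2] and applies the Blachman–Stam inequality [9] at each signal level. Measuring dimension through Gaussian smoothing is familiar from [10], and following entropy growth scale by scale is familiar from [11]. Our code uses layered alignment as in [4], [12]. Its distance analysis resembles that of [13], with the randomness placed in the code instead of the channel gains.

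## II. Channel definition

Logarithms are to base 2, and user indices are taken modulo $K\ge3$. Fix $N>0$ and $(\alpha,\beta)\in[1,2]\times[0,1]$ with $\alpha>\beta$. Put

$$a=(\alpha-1)N,\qquad b=(1-\beta)N,\qquad m=a+b=(\alpha-\beta)N.$$

The *Gaussian channel* is

$$Y_k=X_k+g_+X_{k+1}+g_-X_{k-1}+Z_k .$$

The gains are real, with arbitrary signs, and $|g_+|=2^a$, $|g_-|=2^{-b}$. The noise is i.i.d. $\mathcal N(0,1)$, and each codeword has average power at most $P=4^N$. Thus the SNR is $P$, and the interference-to-noise ratios are $P^\alpha$ and $P^\beta$.

The *deterministic channel* of [1] is defined when $N,a,b$ are integers, which we assume in every statement about it. Sender $k$ has bit pipes $X_k[1],\dots,X_k[N]$, numbered from the bottom, and $X_k[i]=0$ for other $i$. Over $\mathbb F_2$,

$$Y_k[i]=X_k[i]+X_{k+1}[i-a]+X_{k-1}[i+b],\qquad i\ge1.$$

In both channels, sender $k$ has an independent message for receiver $k$. Let $C_{\rm G}$ and $C_{\rm D}$ be the symmetric capacities. By time sharing among cyclic shifts, each is $1/K$ times the corresponding sum capacity.

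Let $\mathcal R$ be the set of exponents with $\alpha\ge2\beta$ or $\alpha\ge1+\beta/2$. Its complement is region "X". With $\mathcal V(x)=(1+|x-1|)/2$, Theorem 1 of [1] states that for $K=3$ and $(\alpha,\beta)\in\mathcal R$, we have $C_{\rm D}=Nd_0$, where

$$d_0=\min\{1,\mathcal V(\alpha),\mathcal V(\beta),\mathcal V(2\beta),\mathcal V(\alpha-\beta)\}.$$

We need one more definition. A *profile* is a measurable function $\phi:\mathbb R\to[0,1]$ that vanishes outside $[0,N]$. Its *mass* is $\int\phi$. Let $\psi(x)=\max\{\phi(x-a),\phi(x+b)\}$. The profile is *feasible* if

$$\int_0^x(\phi+\psi)\le x\qquad\text{for all }x\ge0. \tag{1}$$

One may think of $\phi$ as the information sent per level and of $\psi$ as the space taken by perfectly aligned interference. Let $Nd^*$ be the supremum of the masses of feasible profiles. By scaling, $d^*$ depends only on $(\alpha,\beta)$.

## III. Main Result

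Write $N=qm+r$, where $q=\lfloor1/(\alpha-\beta)\rfloor$ and $0\le r<m$. Let $\mathcal T$ be the set of exponents for which $a>0$, $q\ge2$, and one of the following holds:

- (i) $a\le r\le b-2a$. In this case put $\nu=2(q-1)$.
- (ii) $a\le r=b$. In this case put $\nu=q-1$.

These conditions do not depend on $N$, and $\mathcal T$ lies in region "X".

*Theorem 1:* Let $(\alpha,\beta)\in\mathcal T$. Then $C_{\rm D}=\alpha N/2$. Whenever $a\ge1/2$,

$$\frac{\alpha N}{2}-C_{\rm G}\ \ge\ \Big(\frac4\nu+\frac{16}{a}\Big)^{-1}-1. \tag{2}$$

For all $N$ above a threshold depending on $(\alpha,\beta)$,

$$\frac\nu4-2\ \le\ \frac{\alpha N}{2}-C_{\rm G}\ \le\ \frac\nu4+10. \tag{3}$$

*Remark 1:* In case (i), the gap in (3) is $1/(2(\alpha-\beta))+O(1)$. For every $q\ge2$, this case includes a neighborhood of the point $\big(1+\frac1{6q+2},\,1-\frac5{6q+2}\big)$.

The next theorem shows that the order $1/(\alpha-\beta)$ is the largest possible.

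*Theorem 2:* For all parameters as in Section II, $C_{\rm D}\le Nd^*\le\alpha N/2$ and

$$Nd^*-42\Big\lceil\frac1{\alpha-\beta}\Big\rceil\ \le\ C_{\rm G}\ \le\ Nd^*+1. \tag{4}$$

On $\mathcal R$ we have $d^*=d_0$ and $\alpha-\beta\ge1/2$, so that $Nd_0-84\le C_{\rm G}\le Nd_0+1$.

*Corollary 1:* For an integer $N\ge25$, let $\Gamma(N)$ be the maximum of $C_{\rm D}-C_{\rm G}$ over all channels of Section II with integer $a$ and $b$. Then $\Gamma(N)\ge\sqrt N/40-2$. If $K$ is even, then also $\Gamma(N)\le5\sqrt N+42$.

*Proof:* Take $q=\lfloor(\sqrt N-1)/2\rfloor$, and choose $a\in\{q+1,\dots,2q+1\}$ so that $m=(N+a)/(q+1)$ is an integer. Let $b=m-a$. Then $N=qm+b$, and $N\ge(2q+1)a$ gives $b\ge a$. This is case (ii), so by (2) the gap is at least $(q-1)/20-1\ge\sqrt N/40-2$.

For even $K$, alternating between odd and even users gives $C_{\rm G}\ge N/2$. By Theorem 2, the gap is then at most $\min\{m/2,\ 42(N/m+1)\}\le5\sqrt N+42$. ∎

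*Remark 2:* The additive constants have not been optimized. Outside $\mathcal R\cup\mathcal T$ we do not determine $C_{\rm D}$, so there we bound $C_{\rm D}-C_{\rm G}$ only from above.

## IV. Converse Proof

### A. From codes to profiles

Let $U$ be a bounded random vector in $\mathbb R^n$, and let $W$ be an independent standard Gaussian vector. Write $J$ for the trace of the Fisher information matrix, and define

$$\phi_U(x)=1-\frac{4^x}{n}J(U+2^xW),\qquad x\in\mathbb R .$$

Adding an independent vector does not increase $J$, so $0\le\phi_U\le1$. Scaling gives $\phi_{\pm2^sU}(x)=\phi_U(x-s)$. De Bruijn's identity [9] gives

$$\frac{d}{dx}h(U+2^xW)=n\big(1-\phi_U(x)\big),\qquad I(U;U+2^xW)=n\int_x^\infty\phi_U . \tag{5}$$

*Lemma 1:* If $U$ and $V$ are independent, then

$$\phi_{U+V}(x)\ge\max\Big\{\phi_U(x),\ \phi_V(x),\ \tfrac12\phi_U(x-\tfrac12)+\tfrac12\phi_V(x-\tfrac12)\Big\}.$$

*Proof:* The first two bounds follow from the monotonicity of $J$ just mentioned. The Blachman–Stam inequality [9] states that $J(A+A')\le\frac14J(A)+\frac14J(A')$ for independent $A,A'$. Apply it to $A=U+2^{x-1/2}W_1$ and $A'=V+2^{x-1/2}W_2$, with $W_1,W_2$ independent copies of $W$, and multiply by $4^x/n$. ∎

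The third term is what separates the Gaussian channel from the deterministic one. For a profile $\phi$, put

$$\bar\phi(x)=\tfrac12\phi(x-a)+\tfrac12\phi(x+b),\qquad \psi^+(x)=\max\{\psi(x),\ \bar\phi(x-\tfrac12)\}.$$

Call $\phi$ *strongly feasible* if (1) holds with $\psi^+$ in place of $\psi$.

*Lemma 2:* $C_{\rm G}-1$ is at most the supremum of the masses of strongly feasible profiles. In particular, $C_{\rm G}\le Nd^*+1$. Also, $C_{\rm D}\le Nd^*$.

*Proof:* Consider Gaussian codes of length $n$ and symmetric rate $R$ with vanishing error probability. Let $S_k=g_+X_{k+1}+g_-X_{k-1}$. For $x\ge0$, give receiver $k$ the signal $T=X_k+2^xW$. Then

$$\begin{aligned}I(X_k;Y_k)&\le I(X_k;T)+h(Y_k\mid T)-h(S_k+Z_k)\\&\le I(X_k;T)+h(S_k+Z_k-2^xW)-h(S_k+Z_k)\\&\le n\int_x^\infty\phi_{X_k}+n\int_0^{x}(1-\phi_{S_k})+\frac n2 .\end{aligned}$$

The last step uses (5) and $\frac12\log(1+4^x)\le x+\frac12$. By (5) and the power constraint, $\int_N^\infty\phi_{X_k}\le\frac12$.

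Let $f$ be the profile equal to $\frac1K\sum_k\phi_{X_k}$ on $[0,N]$, and let $\psi_f^+$ be the function $\psi^+$ formed from $f$. Lemma 1 gives $\frac1K\sum_k\phi_{S_k}\ge\psi^+_f$. Fix $0<\rho<R-1$. Averaging over $k$ and using Fano's inequality, we obtain for large $n$

$$\rho\le\int_x^\infty f+\int_0^x(1-\psi_f^+)\qquad\text{for all }x\ge0. \tag{6}$$

The case $x=0$ shows that $\int_{x_1}^Nf=\rho$ for some $x_1\ge0$. Let $\phi=f\cdot\mathbf 1_{[x_1,N]}$. For $x\le x_1$, the strong form of (1) holds because $\psi^+\le1$. For $x\ge x_1$, it follows from (6), since $\int_0^x\phi=\rho-\int_x^\infty f$ and $\psi^+\le\psi_f^+$. Thus $\phi$ is strongly feasible and has mass $\rho$.

For the deterministic channel, define instead $\phi_U(x)=\frac1nH(U[i]\mid U[{>}i])$ for $x\in(i-1,i]$, and let $S_k=Y_k-X_k$. Conditioning on either interferer gives

$$\phi_{S_k}(x)\ge\max\{\phi_{X_{k+1}}(x-a),\ \phi_{X_{k-1}}(x+b)\},\qquad x>0.$$

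For an integer $x\ge0$, let $T=X_k[{>}x]$. Then $H(Y_k\mid T)\le nx+H(S_k[{>}x])$, and so

$$I(X_k;Y_k)\le H(T)+H(Y_k\mid T)-H(S_k)\le n\int_x^\infty\phi_{X_k}+n\int_0^x(1-\phi_{S_k}).$$

The right side is affine between integers, so the bound holds for all real $x\ge0$. The preceding argument now gives a feasible profile of any mass $\rho\in(0,R)$. ∎

### B. A quarter bit per layer

Together with Lemma 2, the following lemma proves (2). Letting $N$ grow then gives the left inequality in (3).

*Lemma 3:* Let $(\alpha,\beta)\in\mathcal T$ and $a\ge1/2$. If a strongly feasible profile has mass $(N+a)/2-\Delta$, then $\Delta\ge(4/\nu+16/a)^{-1}$.

*Proof:* On $\mathcal T$ we have $a\le b$ and $2m\le N$. Let $F(x)=\int_0^x\phi$, and define the nonnegative quantities

$$E=\int_a^{N-b}(\psi^+-\bar\phi),$$

$$o_1=\int_{N-a}^N(1-\phi),\quad z_1=\int_{N-m}^{N-b}\phi,\quad o_2=\int_{b-a}^b(1-\phi),\quad z_2=\int_b^m\phi .$$

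*Step 1: All five quantities are controlled by $\Delta$.* Since $\int_0^a\psi^+\ge z_2$,

$$\int_0^{N-b}\psi^+\ \ge\ Q:=z_2+E+\tfrac12\big[F(N-m)+F(N)-F(m)\big].$$

Apply strong feasibility at $x=b$, $x=N-b$, and $x=N$. In the first case use $\psi^+(x)\ge\phi(x-a)$ on $[a,b]$, and in the third use it on $[N-b,N]$. This yields

$$\begin{aligned}F(b)+z_2+F(b-a)&\le b,\\F(N-b)+Q&\le N-b,\\F(N)+Q+F(N-a)-F(N-m)&\le N.\end{aligned}$$

Equivalently,

$$\begin{aligned}2F(m)+o_2-z_2&\le m,\\F(N-m)+z_1+Q&\le N-b,\\2F(N)-F(N-m)+o_1+Q&\le N+a.\end{aligned}$$

Add these with weights $1,1,3$. The terms $F(m)$ and $F(N-m)$ cancel, $F(N)$ has coefficient $8$, and the right sides sum to $4(N+a)$. Hence

$$4E+3o_1+z_1+o_2+3z_2\le8\Delta. \tag{7}$$

*Step 2: The profile drops in every period.* Since $\psi^+(x)-\bar\phi(x)\ge\frac12|\phi(x+b)-\phi(x-a)|$,

$$\int_0^{N-m}|\phi(y+m)-\phi(y)|\,dy\le2E. \tag{8}$$

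Call the levels $r+jm$ and $b+jm$, for $0\le j\le q-1$, *edges*. For an edge $p$, let

$$e(p)=\int_{p-a}^p(1-\phi)+\int_p^{p+a}\phi .$$

These two intervals lie in $[0,N]$, and they do not overlap modulo $m$ because $2a\le m$. If $p=r+jm$, they are translates by multiples of $m$ of the intervals defining $o_1$ and $z_1$. If $p=b+jm$, the same holds with $o_2$ and $z_2$. Telescoping with (8) and then using (7) gives, for the appropriate $i$,

$$e(p)\le o_i+z_i+2E\le8\Delta. \tag{9}$$

*Step 3: Each drop contributes to $E$.* There are $\nu$ distinct edges with $j\le q-2$. By the definition of $\mathcal T$, their windows $[p-a,p+a]$ lie in $[0,N-m]$ and have disjoint interiors. Let

$$u(y)=\bar\phi(y+a)=\tfrac12\phi(y)+\tfrac12\phi(y+m),\qquad E_p=\int_{p-a}^{p+a}\big(\psi^+(y+a)-u(y)\big)\,dy .$$

Then $E\ge\sum_pE_p$. The integrand of $E_p$ is nonnegative and is at least $u(y-\frac12)-u(y)$. For $0\le t\le a-\frac12$, integrating only over $[p-t,\,p+t+\frac12]$ gives

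$$E_p\ge\frac12-\int_{p-t-1/2}^{p-t}(1-u)-\int_{p+t}^{p+t+1/2}u .$$

Average this over $t=0,\frac12,\dots,\frac{L-1}2$, where $L=\lfloor2a\rfloor\ge a$. By (9),

$$E_p\ge\frac12-\frac{e(p)+e(p+m)}{2L}\ge\frac12-\frac{8\Delta}a .$$

Finally, (7) gives $2\Delta\ge E\ge\nu(\frac12-8\Delta/a)$, which rearranges to the claim. ∎

### C. The value of $d^*$ on $\mathcal R$

Let $\phi$ be feasible with mass $\rho$. We apply (1) in four ways.

1. At $x=N+a$, the bound $\psi\ge\phi(\cdot-a)$ gives $2\rho\le N+a$. Thus $d^*\le\alpha/2$.
2. At $x=N$, the bound $\psi\ge\phi(\cdot+b)$ gives $2\rho\le N+b$.
3. At $x=\max\{b,N-b\}$, the same bound gives $\rho\le\max\{b,N-b\}$.
4. At $x=N$, use $\phi(\cdot+b)$ on $[0,a]$ and $\phi(\cdot-a)$ on $[a,N]$. The intervals $[b,m]$ and $[0,N-a]$ cover all but at most $|N-m|$ of $[0,N]$, so $2\rho\le N+|N-m|$.

These are the four $\mathcal V$ terms of $d_0$, so $d^*\le d_0$.

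At rational interior points of $\mathcal R$, Lemma 2 with $K=3$ and Theorem 1 of [1] give $d^*\ge d_0$. Every point of $\mathcal R$ is a limit of such points. Set $N=1$, take nearly optimal profiles $\phi_i$ at the approximating points, and pass to a subsequence along which $\phi_i$ and $\psi_i$ converge weakly in $L^2$. The limits $\phi$ and $\chi$ satisfy $\chi\ge\psi$ almost everywhere and $\int_0^x(\phi+\chi)\le x$. Hence $\phi$ is feasible with mass $d_0$, and $d^*=d_0$ on $\mathcal R$.

## V. Achievability proof

### A. The deterministic channel on $\mathcal T$

Cut $(0,N+a]$ into *blocks* at the points $jm$ and $jm+r+a$, for $0\le j\le q$. There are $B=2q+1$ blocks in case (i) and $B=q+1$ in case (ii), so $B\le\nu+3$. Every block has length $\ell\ge2a$. Interleaving two channel uses doubles $N$, $a$, and $b$ [1, Remark 3], so we may assume that each $\ell$ is even.

We use the reversed repetition of [1], [14]. Each sender fills a block, from the bottom, with

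- $\ell/2-a$ data bits,
- a *middle part* of $a$ further data bits,
- the first $\ell/2-a$ bits in reverse order, and
- $a$ zeros.

This uses only the pipes $1,\dots,N$ and carries $(N+a)/2$ bits in total. Let $\mathcal U_\ell$ be the subspace of patterns in one block, and let $\sigma$ denote the upshift by $a$.

Within a block, receiver $k$ sees a desired pattern in $\mathcal U_\ell$. Sender $k+1$ adds an element of $\sigma\mathcal U_\ell$. So does sender $k-1$, from the block $m$ levels higher if there is one, because $-b=a-m$. Its blocks inside $(0,m]$ are clipped entirely.

It therefore suffices to show that $\mathcal U_\ell\cap\sigma\mathcal U_\ell=\{0\}$. Consider the smallest interval containing the support of a nonzero pattern. It either lies inside the middle part, or it is longer than $a$ and has the same center as the middle part. No two such intervals differ by a shift of $a$. Hence $C_{\rm D}\ge\alpha N/2$, which meets the converse.

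### B. A lattice scheme for the Gaussian channel

A *layout* is a finite set of *layers* $(\tau,j)$, where $\tau$ names a *track* and $j\in\mathbb Z$. Each track has an offset $t_\tau$. Layer $(\tau,j)$ has top $t_{\tau,j}=t_\tau+jm$ and width $w_{\tau,j}\in[3,m-5]$. We require that the intervals $(t_{\tau,j}-w_{\tau,j},\,t_{\tau,j}]$ be disjoint subsets of $(0,N]$, and that the widths of layers on one track differ by integers. If $(\tau,j)$ is not a layer, put $w_{\tau,j}=0$.

Fix $\delta\in(\frac12,1]$. A receiver will decode the following *components* $i$, each with a top $t_i$ and a width $w_i$.

- Each layer gives a *desired* component, with the same top and width.
- Suppose that $t_{\tau,j}+a>0$ and that $(\tau,j)$ or $(\tau,j+1)$ is a layer. This gives an *interference* component, with top $t_{\tau,j}+a+\delta$ and width $\max\{w_{\tau,j},w_{\tau,j+1}\}+\delta$.

*Lemma 4:* Suppose that every component $i$ satisfies

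$$\sum_{l:\,t_l\le t_i}\log(2^{w_l}+3)\le t_i-9. \tag{10}$$

If $\delta<1$, suppose also that all layer widths exceed a suitable constant $w_0(\delta)$. Then $C_{\rm G}\ge\sum\log(2^{w_{\tau,j}}-3)$, where the sum is over all layers.

*Proof:* Measure length in $\mathbb R^n$ by $|v|=\|v\|/\sqrt n$. By a theorem of Rogers [15], there is a lattice $\Lambda\subset\mathbb R^n$ whose covering radius is at most three times its packing radius. Scale it so that its covolume equals the volume of a ball of radius 1. Its covering radius is then at most $3$, and its minimum distance is at least $2/3$. By comparing volumes, a ball of radius $\rho$ contains at most $(\rho+3)^n$ lattice points, and at least $(\rho-3)^n$ if $\rho\ge3$.

*Encoding.* Draw independent Haar-distributed orthogonal matrices $\Theta_{\tau,c}$, one for each track $\tau$ and each $c\in\mathbb Z_K$. For a layer with top $t$ and width $w$, the message $u_{k,\tau,j}$ is a uniform point of $2^{t-w}\Lambda$ subject to $|u_{k,\tau,j}|\le2^t$. This gives the claimed rate. Send

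$$X_k=\tfrac12\sum_{(\tau,j)}\Theta_{\tau,k+2j}\,u_{k,\tau,j}.$$

The tops are at most $N$ and at least 3 apart, so $|X_k|\le2^N$.

*Alignment.* Layer $(\tau,j)$ of sender $k+1$ and layer $(\tau,j+1)$ of sender $k-1$ use the same matrix. Therefore

$$2Y_k=\sum_i\Theta_{c(i)}v_i+\tilde Z .$$

For a desired component, $v_i=u_{k,\tau,j}$ and $c(i)=(\tau,k+2j)$. For an interference component,

$$v_i=g_+u_{k+1,\tau,j}+g_-u_{k-1,\tau,j+1},\qquad c(i)=(\tau,k+1+2j),$$

with missing layers set to zero. The remainder $\tilde Z$ consists of $2Z_k$ and the received layers of sender $k-1$ with $t_{\tau,j}\le b$. These layers have total length at most $8/7$, so $|\tilde Z|\le4$ with probability tending to one.

Call a tuple $(v_i)$ *admissible* if $v_i\in2^{t_i-w_i}\Lambda$ and $|v_i|\le2^{t_i}$ for all $i$. The true tuple satisfies the first condition because widths on a track differ by integers. If $\delta=1$, it satisfies the second by the triangle inequality.

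If $\delta<1$, put $\eta=2^{2\delta-1}-1\in(0,1)$. The two summands of an interference component are independent and have length at most $\rho=2^{t_i-\delta}$. Their sum is too long only if their inner product exceeds $n\eta\rho^2$. Given one summand, this confines the other, from a layer of width $w$, to a ball of radius $\rho\sqrt{1-\eta^2}$. The probability of this event is at most

$$\left(\frac{2^w\sqrt{1-\eta^2}+3}{2^w-3}\right)^{n},$$

which tends to zero for $w>w_0(\delta)$. So the true tuple is admissible with probability tending to one.

*Decoding.* The receiver looks for the unique admissible tuple whose image lies within distance 4 of $2Y_k$. Condition on an admissible true tuple $v$, which is independent of the matrices. It remains to bound the probability that some admissible $v'\ne v$ satisfies

$$\Big|\sum_i\Theta_{c(i)}d_i\Big|\le8,\qquad d=v'-v. \tag{11}$$

Classify $v'$ by the integer $x$ with $2^{x-1}<\max_i|d_i|\le2^x$. The possible values of $x$ lie in a finite set that does not depend on $n$.

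We first show that components sharing a matrix cannot cancel. Let $\hat t_i$ be the top of component $i$ without the term $\delta$. A desired component $(\tau,j)$ and an interference component $(\tau,j')$ share a matrix only if $2(j-j')\equiv1\pmod K$. This excludes $j'=j$ and $j'=j-1$. Hence any two components that share a matrix have values of $\hat t$ at least $m$ apart.

Among the components using a given matrix, let $i$ be the highest with $d_i\neq0$. Since layer widths are at most $m-5$, we have $|d_i|\ge\frac23\,2^{\hat t_i-m+5}$. The lower ones have total length at most

$$\sum_{s\ge1}4\cdot2^{\hat t_i-sm}\le8\cdot2^{\hat t_i-m}\le\tfrac12|d_i| .$$

It follows that in (11) some matrix multiplies a vector of length greater than $2^{x-2}$. Given the other matrices, this product is uniform on a sphere. A ball of radius 8 covers at most a fraction $(8/\rho)^{n-1}$ of a sphere of radius $\rho$. Thus (11) has probability at most $2^{(5-x)(n-1)}$.

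Next we count the tuples $v'$ with a given $x$. We can have $d_l\ne0$ only if $t_l-w_l<x+1$. Among the components satisfying this inequality, let $i$ have the highest top. There are at most $(2^{x-t_i+w_i}+3)^n\le2^{n(x-t_i+w_i+3)}$ choices for $v_i'$, and at most $(2^{w_l}+3)^n$ choices for each other $v_l'$. By (10), the total is at most $2^{n(x-6)}$.

The union bound for each $x$ is therefore $2^{x-5-n}$, which tends to zero. The error probability averaged over the matrices vanishes at all $K$ receivers, so some fixed choice of matrices gives a reliable code. ∎

### C. Choice of layers

*Lower bound in (4).* Let $\phi$ be feasible. Cut the real line into *cells* at all points congruent to $0$, $b$, or $N$ modulo $m$. Cells that are congruent modulo $m$ form a track. Let cell $(\tau,j)$ have upper endpoint $t_{\tau,j}$, and let $\mu_{\tau,j}$ be the integral of $\phi$ over it. At most $3\lceil N/m\rceil$ cells have $\mu_{\tau,j}>0$. Make each cell with $\mu_{\tau,j}\ge14$ a layer of width $\lfloor\mu_{\tau,j}\rfloor-11$, and take $\delta=1$.

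For a desired component, $\log(2^{w_l}+3)+9$ is at most the integral of $\phi$ over its cell. For an interference component, it is at most $\max\{\mu_{\tau,j},\mu_{\tau,j+1}\}$, and hence at most the integral of $\psi$ over cell $(\tau,j)$ shifted up by $a$. This shifted cell lies in $[0,\infty)$, because its upper endpoint is positive and $-a\equiv b$ is a cut point. Thus (1) at $x=t_i$ implies (10).

In Lemma 4, each cell contributes a rate of at least $\mu_{\tau,j}-14$. Hence $C_{\rm G}\ge\int\phi-42\lceil N/m\rceil$, which completes the proof of Theorem 2.

*Right inequality in (3).* Fix $(\alpha,\beta)\in\mathcal T$ and use the blocks of Section V-A, now with real lengths. Let $\varepsilon=1/(8B)$ and $\delta=\frac12+\varepsilon$. Give the block $(y-\ell,y]$ one layer, with top $y-a$ and width $\ell/2-\frac14-\varepsilon$. Reduce the width in the lowest block by a further 9. Blocks that are congruent modulo $m$ form a track. For large $N$ this is a layout, and all its widths exceed $w_0(\delta)$.

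Each block yields one desired component and one interference component, and there are no others. The interference component has top $y+\delta$ and width at most $\ell/2+\frac14$. For large $N$, the desired component contributes at most $\ell/2\le\ell-a$ to the sum in (10), and the two together contribute at most $\ell$. In the lowest block, both bounds improve by 9. Summing from the bottom gives at most $y-a-9$ at the desired top and at most $y-9$ at the interference top. So (10) holds, and Lemma 4 gives

$$C_{\rm G}\ge\frac{N+a}2-B\Big(\frac14+\varepsilon\Big)-9-o(1).$$

Since $B\le\nu+3$, the right side is at least $\alpha N/2-\nu/4-10$ for large $N$. This completes the proof of Theorem 1.
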